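# A nonmonotone algorithm with a secant step on arbitrary closed sets: superlinear convergence to local minimizers for almost every linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francisco and Viloche Bazán proved that the accumulation points of their nonmonotone Levenberg–Marquardt algorithm on a closed set are stationary. We append to each iteration a deterministic step that uses two gradients, two function values and four Euclidean projections. Let the feasible set be any nonempty closed subset of $\mathbb R^n$, and let the gradient be locally Lipschitz. For almost every linear perturbation of the objective, and under the original bounds on the model matrices, every bounded run converges Q-superlinearly to a local minimizer with quadratic growth. The error is eventually at most $k^{-k/(n+3)}$. We assume no convexity, regularity or semialgebraicity of the set and no Kurdyka–Łojasiewicz inequality. Without the added step, convergence is R-linear, but the limit can be a strict local maximizer for an open set of perturbations and starting points. The result is applied to weighted orthogonal Procrustes problems.

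*MSC:* 65K05, 90C26, 90C30

*Keywords:* Nonmonotone algorithm; Closed sets; Superlinear convergence; Local minimizers; Stiefel manifolds

## 1. Introduction

Constraints on orthogonality, rank or sparsity define nonconvex sets, often singular, onto which it is nevertheless easy to project. It is therefore useful to know what a feasible method can guarantee when the set is only known to be closed. We study the problem

$$\text{minimize } F(x)=f(x)-\langle v,x\rangle\quad\text{s.t. } x\in\Gamma, \tag{1}$$

where $\Gamma\subset\mathbb R^n$ is nonempty and closed, $f$ has a locally Lipschitz gradient on an open set containing $\Gamma$, and $v\in\mathbb R^n$ is fixed. In least squares problems, $v$ is determined by the observations.

Francisco and Viloche Bazán [1] proposed a method that minimizes a regularized quadratic model over $\Gamma$. As in [2], the trial point need only achieve a fraction of the optimal model decrease, and it is tested by the nonmonotone rule of [3]. Their main result [1, Theorem 3] says that accumulation points are stationary along feasible arcs. It leaves open whether the iterates converge, how fast they do so, and whether the limit is a minimizer.

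These questions have since been studied for related methods. Olikier and Waldspurger [4] showed that nonmonotone projected gradient descent accumulates at proximally stationary points when the gradient is locally Lipschitz; see also [5,6]. Convergence of the whole sequence for the rule of [3] has been obtained under the Kurdyka–Łojasiewicz (KL) property in [7–9]. The superlinear rates in [8] require a small KL exponent or a subregularity condition matched to the order of the method. Themelis, Stella and Patrinos [10] accelerate forward–backward steps by quasi-Newton directions. Their superlinear rate presupposes a strong local minimizer, prox-regularity and strict twice epi-differentiability.

Convergence to local minimizers for almost every $v$ is known for randomly initialized or randomly perturbed methods on definable problems that are weakly convex or subdifferentially regular [11–13]. These results rest on the generic existence of active manifolds [14]. For the stochastic subgradient method, the regularity assumption cannot be dropped [15].

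We obtain convergence, local minimality and a superlinear rate together, on every closed set and without randomization. We keep the iteration of [1] and compare its output with two further points, both computed from a secant approximation of Robinson's normal map [16]. For almost every $v$, every bounded run with matrices bounded as in [1] then converges Q-superlinearly to a strong local minimizer, with $\|x^k-x^*\|\le k^{-k/(n+3)}$ for large $k$. We know of no published result of this kind for arbitrary closed sets.

The proof rests on two facts. First, the added step needs the normal map to be differentiable, with invertible derivative, at a single point. It needs neither strict differentiability nor an active manifold. Second, this weak property holds at all proximally stationary points for almost every $v$.

Several ingredients are classical. Difference increments proportional to the residual go back to Steffensen (see [17]), cyclic renewal of columns appears in Polak's secant method [18], and negative curvature steps are used as in [19]. The genericity argument uses Minty's parametrization of monotone graphs [20], as do proofs of Alexandrov's theorem [21]. Related results are those of [22] for sets of positive reach and [23] for general closed sets. The explicit rate uses a case of Dorronsoro's theorem [24].

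Section 2 gives the definitions and the algorithms. Section 3 proves the main theorem and shows that it fails without the added step. Section 4 treats least squares problems on Stiefel manifolds, and Section 5 concludes.

**Notation.** We write $g=\nabla F$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $e_1,\dots,e_n$ is the canonical basis. The set of points of $\Gamma$ nearest to $z$ is $P(z)$, and $\pi(z)\in P(z)$ is an arbitrary fixed selection. Null sets refer to Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Preliminaries and model algorithm

For $x\in\Gamma$ and $\lambda>0$, put

$$\Delta_\lambda(x)=-\min_{y\in\Gamma}\Big\{\langle g(x),y-x\rangle+\frac\lambda2\|y-x\|^2\Big\}\ge0 .$$

The minimizers are the points of $P(x-g(x)/\lambda)$, and $\Delta_\lambda(x)$ is nonincreasing in $\lambda$.

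**Definition 1.** A point $x^*\in\Gamma$ is *$\lambda$-stationary* if $\Delta_\lambda(x^*)=0$, and *proximally stationary* if this holds for some $\lambda>0$. It is a *strong local minimizer* if $F(x)\ge F(x^*)+c\|x-x^*\|^2$ for some $c>0$ and all $x\in\Gamma$ near $x^*$.

At a proximally stationary point, $\langle g(x^*),\alpha'(0)\rangle\ge0$ for every feasible arc $\alpha$ starting at $x^*$. Such a point is therefore stationary in the sense of [1].

For each compact $\mathcal K\subset\Gamma$ there is $L$ such that, for $x,y\in\mathcal K$,

$$\|g(y)-g(x)\|\le L\|y-x\|,\qquad |F(y)-F(x)-\langle g(x),y-x\rangle|\le\frac L2\|y-x\|^2 . \tag{2}$$

This follows from local Lipschitz continuity for nearby pairs and from boundedness for the others. The same inequalities hold on a small ball of $\mathbb R^n$ around any point of $\Gamma$.

The *normal map* is

$$G_\lambda(z)=g(\pi(z))+\lambda\,(z-\pi(z)),\qquad z\in\mathbb R^n .$$

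It is discontinuous in general, but the following estimate is always available.

**Lemma 1.** *Let $x^*$ be $(\lambda/2)$-stationary and let $z^*=x^*-g(x^*)/\lambda$. Then*

$$\|\pi(z)-x^*\|\le4\|z-z^*\|\quad\text{for all }z .$$

*In particular, $\pi(z^*)=x^*$, $G_\lambda(z^*)=0$, and both maps are continuous at $z^*$. Moreover, $F(\pi(z))-F(x^*)\le C\|z-z^*\|^2$ for $z$ near $z^*$.*

**Proof.** Let $h=\pi(z)-x^*$. Stationarity and the inequality $\|\pi(z)-z\|^2\le\|x^*-z\|^2$ give

$$-\frac\lambda4\|h\|^2\le\langle g(x^*),h\rangle\le\lambda\langle z-z^*,h\rangle-\frac\lambda2\|h\|^2 .$$

Hence $\|h\|\le4\|z-z^*\|$ and $\langle g(x^*),h\rangle\le4\lambda\|z-z^*\|^2$. The last claim follows from (2). □

**Definition 2.** A proximally stationary point $x^*$ is *regular* if the following holds for every positive integer $\lambda$ such that $x^*$ is $(\lambda/2)$-stationary: the maps $\pi$ and $G_\lambda$ are Fréchet differentiable at $z^*=x^*-g(x^*)/\lambda$, and $G_\lambda'(z^*)$ is invertible.

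Fix an integer $\mathcal M\ge0$ and integers $m(k)$ with $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,\mathcal M\}$. The reference value at iteration $k$ is

$$R_k=\max_{0\le j\le m(k)}F(x^{k-j}).$$

The method of [1] can be stated as follows.

**Algorithm 1.** Choose $x^0\in\Gamma$, $\eta\in(0,1]$, $\beta\in(0,1)$, $0<\rho_{\min}\le\rho_{\max}$ and $1<\zeta_1\le\zeta_2$. For $k=0,1,\dots$, perform these steps.

*Step 1.* Choose $\rho\in[\rho_{\min},\rho_{\max}]$.

*Step 2.* Choose a symmetric matrix $B$ and a symmetric positive definite matrix $A$. With $s=x-x^k$, define
$$\Psi(x)=\langle g(x^k),s\rangle+\tfrac12\langle s,Bs\rangle,\qquad Q(x)=\Psi(x)+\tfrac\rho2\langle s,As\rangle,\qquad \delta=-\min_\Gamma Q .$$

*Step 3.* If $\delta=0$, set $\hat x=x^k$. Otherwise, choose $\hat x\in\Gamma$ with $Q(\hat x)\le-\eta\delta$.

*Step 4.* If $F(\hat x)>R_k+\beta\Psi(\hat x)$, replace $\rho$ by a number in $[\zeta_1\rho,\zeta_2\rho]$ and return to Step 2. Otherwise, set $\hat x^k=\hat x$, $p_k=-\Psi(\hat x)$ and $H_k=B+\rho A$.

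*Step 5.* Set $x^{k+1}=\hat x^k$.

As in [1], the minimum in Step 2 is assumed to exist. In [1], the matrices for large $\rho$ are prescribed in terms of a known Lipschitz constant; this choice is allowed here but not required. The method of [1] also stops when $\delta=0$. We identify a stopped run with the one that repeats its last iterate.

Let $\lambda_k$ be the least positive integer such that $\lambda_k\ge2\|H_i\|$ for all $i\le k$. Our algorithm changes only the last step.

**Algorithm 2.** Set $J_{-1}=D_{-1}=I$, and run Algorithm 1 with Step 5 replaced by the following steps, in which $G=G_{\lambda_k}$.

*Step 5a.* Put $z^k=x^k-g(x^k)/\lambda_k$. Let $t_k=\|G(z^k)\|$ if this number is positive, and $t_k=1/(k+1)$ otherwise.

*Step 5b.* Let $i=1+(k\bmod n)$. Obtain $J_k$ and $D_k$ by replacing the $i$th columns of $J_{k-1}$ and $D_{k-1}$, respectively, with
$$\frac{\pi(z^k+t_ke_i)-\pi(z^k)}{t_k}\qquad\text{and}\qquad\frac{G(z^k+t_ke_i)-G(z^k)}{t_k}.$$

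*Step 5c.* Set $d^k=-D_k^{-1}G(z^k)$ if $D_k$ is invertible and this vector has norm at most $\sqrt{t_k}$. Otherwise, set $d^k=0$. Let $w^k$ be a unit eigenvector for the least eigenvalue of $J_k^TD_k+D_k^TJ_k$.

*Step 5d.* Let $x^{k+1}$ be a point with the least value of $F$ among
$$\hat x^k,\qquad \pi(z^k+d^k),\qquad \pi\big(z^k+\sqrt{t_k}\,w^k\big).$$

Steps 5a–5d require four projections, two gradients, two function values and linear algebra on $n\times n$ matrices. The objective and its gradient are evaluated only at feasible points.

## 3. Convergence analysis

We consider runs of either algorithm that satisfy the following assumptions.

**A1.** The sequence $\{x^k\}$ is bounded.

**A2.** There is $\kappa$ such that $\|A\|,\|B\|\le\kappa$ for all matrices chosen in Step 2.

**A3.** There is $\gamma>0$ such that $A\succeq\gamma I$ for all matrices $A$ chosen in Step 2.

Assumptions A2 and A3 are those of [1]. Step 4 ensures that $F(x^k)\le F(x^0)$, so A1 follows from the bounded level set assumed there.

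**Lemma 2.** *Under A2 and A3, each iteration ends after finitely many trials. If A1 also holds, then $\lambda_k$ equals a constant $\bar\lambda$ for large $k$, and for all $k$,*

$$p_k\ge\eta\,\Delta_{\bar\lambda/2}(x^k)+\frac{\rho_{\min}\gamma}2\|\hat x^k-x^k\|^2, \tag{3}$$

$$F(x^{k+1})\le R_k-\beta p_k,\qquad F(x^{k+1})\le F(x^k)+Cp_k . \tag{4}$$

**Proof.** Every trial step $s=\hat x-x^k$ satisfies

$$-\Psi(\hat x)=-Q(\hat x)+\frac\rho2\langle s,As\rangle\ge\eta\delta+\frac{\rho\gamma}2\|s\|^2 . \tag{5}$$

Let $X\subset\Gamma$ be a bounded set containing $x^k$. Let $\mathcal K$ be the set of points of $\Gamma$ at distance at most $1$ from $X$, and take $L$ from (2). Since $Q(\hat x)\le0$, we have $(\rho\gamma-\kappa)\|s\|^2\le2\|g(x^k)\|\|s\|$. Thus $\hat x\in\mathcal K$ whenever $\rho\gamma>\kappa+2\sup_X\|g\|$. For any trial point in $\mathcal K$, (2) and (5) yield

$$F(\hat x)-F(x^k)\le\Psi(\hat x)+\frac{L+\kappa}2\|s\|^2\le\Big(1-\frac{L+\kappa}{\rho\gamma}\Big)\Psi(\hat x). \tag{6}$$

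The trial is therefore accepted once $\rho$ exceeds a threshold that is uniform over $x^k\in X$. Taking $X=\{x^k\}$ proves the first claim.

The first inequality in (4) holds because $F(x^{k+1})\le F(\hat x^k)$. Under A1, it shows that $\{p_k\}$ is bounded, and then $\{\hat x^k\}$ is bounded by (5). Now let $X$ consist of all the points $x^k$ and $\hat x^k$. The accepted values of $\rho$ are bounded, so $\{H_k\}$ is bounded and the nondecreasing integers $\lambda_k$ are eventually constant.

Since $\|H_k\|\le\bar\lambda/2$, the accepted model has $\delta\ge\Delta_{\bar\lambda/2}(x^k)$. Hence (5) gives (3). Finally, (6) gives the second inequality in (4). □

The next proof uses a quantitative form of the backward argument of [3]; compare [9, Proposition 5.1].

**Lemma 3.** *Under A1–A3, $\{R_k\}$ is nonincreasing, and $R_k$ and $F(x^k)$ have the same finite limit. Every accumulation point is $(\bar\lambda/2)$-stationary, and $x^{k+1}-x^k\to0$.*

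**Proof.** We have $R_{k+1}\le\max\{R_k,F(x^{k+1})\}=R_k$, and $R_k$ is bounded below by A1. Fix $k$, and put $a_i=R_k-F(x^i)\ge0$ for $i\ge k$. By (4),

$$\beta p_i\le a_{i+1},\qquad a_i\le a_{i+1}+Cp_i\le(1+C/\beta)\,a_{i+1}.$$

There is $l\in\{k+1,\dots,k+\mathcal M+1\}$ with $F(x^l)=R_{k+\mathcal M+1}$. Consequently,

$$\max\{R_k-F(x^k),\ \beta p_k\}\le(1+C/\beta)^{\mathcal M+1}(R_k-R_{k+\mathcal M+1})\to0 .$$

Suppose that $x^k\to\bar x$ along a subsequence. By (3), $\Delta_{\bar\lambda/2}(x^k)\to0$. Passing to the limit for each fixed $y\in\Gamma$ in the definition of $\Delta_{\bar\lambda/2}$ shows that $\bar x$ is $(\bar\lambda/2)$-stationary. Also by (3), $\hat x^k\to\bar x$ along the subsequence.

For Algorithm 2, we have $z^k\to\bar x-g(\bar x)/\bar\lambda$ along the same subsequence. Lemma 1 gives $t_k\to0$, and then shows that the other two points in Step 5d tend to $\bar x$ as well. For both algorithms, therefore, $x^{k+1}-x^k\to0$ along every convergent subsequence. By A1, this holds along the whole sequence. □

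We can now state the main result.

**Theorem 1.** *Let $\Gamma\subset\mathbb R^n$ be nonempty and closed, and let $\nabla f$ be locally Lipschitz on an open set containing $\Gamma$. There is a null set $Z\subset\mathbb R^n$, depending only on $f$ and $\Gamma$, such that the following holds for every $v\in\mathbb R^n$ and every run on problem (1) that satisfies A1–A3.*

*(a) For both algorithms, every accumulation point is proximally stationary. If $v\notin Z$, every accumulation point is regular.*

*(b) For both algorithms, if an accumulation point $x^*$ is regular, then the whole sequence converges to $x^*$ at least R-linearly.*

*(c) For Algorithm 2, if an accumulation point $x^*$ is regular, then it is a strong local minimizer and*
$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*(d) For Algorithm 2 and $v\notin Z$, the conclusions of (b) and (c) hold, and*
$$\|x^k-x^*\|\le k^{-k/(n+3)}\quad\text{for all sufficiently large }k .$$

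The first sentence of (a) contains [1, Theorem 3] and is known for projected gradient steps [4]. The main assertions are (c) and (d). The proof requires four more lemmas. The first two describe $F$ near a regular point.

**Lemma 4.** *Let $x^*$ be regular and let $\Lambda>0$. For $x\in\Gamma$ near $x^*$,*

$$\|x-x^*\|^2\le C\Delta_\Lambda(x),\qquad F(x)-F(x^*)\le C\Delta_\Lambda(x).$$

**Proof.** Choose an integer $\lambda\ge2\Lambda$ such that $x^*$ is $(\lambda/2)$-stationary. Put $z^*=x^*-g(x^*)/\lambda$, $z=x-g(x)/\lambda$ and $y=\pi(z)$. As $x\to x^*$, we have $z\to z^*$ and $y\to x^*$. Since $G_\lambda'(z^*)$ is invertible,

$$\|z-z^*\|\le C\|G_\lambda(z)\|=C\|g(y)-g(x)+\lambda(x-y)\|\le C\|y-x\| .$$

Lemma 1 then gives $\|x-x^*\|\le C\|y-x\|$ and $F(y)-F(x^*)\le C\|y-x\|^2$. By (2),

$$F(x)\le F(y)+\Delta_\lambda(x)+\frac{\lambda+L}2\|y-x\|^2 .$$

Both claims now follow from $\Delta_\Lambda(x)\ge\Delta_{\lambda/2}(x)\ge\Delta_\lambda(x)+\frac\lambda4\|y-x\|^2$. □

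**Lemma 5.** *Let $x^*$ be regular, and let $\lambda$ and $z^*$ be as in Definition 2. Put $J=\pi'(z^*)$ and $D=G_\lambda'(z^*)$. Then*

$$F(\pi(z^*+w))=F(x^*)+\tfrac12\langle Jw,Dw\rangle+o(\|w\|^2). \tag{7}$$

*If $\langle Jw,Dw\rangle\ge0$ for all $w$, then $x^*$ is a strong local minimizer.*

**Proof.** Put $a=g(x^*)$ and $r(h)=F(x^*+h)-F(x^*)-\langle a,h\rangle$. The derivative of $g\circ\pi$ at $z^*$ is $K=D-\lambda(I-J)$. Since $g$ is Lipschitz near $x^*$, we have $g(x^*+Jw)=a+Kw+o(\|w\|)$. Thus $w\mapsto r(Jw)$ has gradient $J^TKw+o(\|w\|)$. Integrating, and using $\|\nabla r(h)\|\le L\|h\|$, we obtain

$$r(h)=\tfrac12\langle Jw,Kw\rangle+o(\|w\|^2)\qquad\text{whenever } h=Jw+o(\|w\|). \tag{8}$$

Consider the finite convex function

$$\varphi(z)=\max_{y\in\Gamma}\big\{\langle z,y\rangle-\tfrac12\|y\|^2\big\}.$$

The maximum is attained at $\pi(z)$, which is therefore a subgradient. Increments of $\varphi$ along segments are thus integrals of $\pi$, and

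$$\varphi(z^*+w)=\varphi(z^*)+\langle x^*,w\rangle+\tfrac12\langle Jw,w\rangle+\omega(w),\qquad \omega(w)=o(\|w\|^2).$$

Inserting $y=x^*+h\in\Gamma$ in the definition of $\varphi(z^*+w)$ gives

$$\frac1\lambda\langle a,h\rangle\ge\langle w,h\rangle-\tfrac12\|h\|^2-\tfrac12\langle Jw,w\rangle-\omega(w). \tag{9}$$

Equality holds if $x^*+h=\pi(z^*+w)$. In that case $\langle a,h\rangle=\frac\lambda2\langle Jw,w-Jw\rangle+o(\|w\|^2)$, and adding (8) proves (7).

Next, $J$ is symmetric. Indeed, the expression

$$\varphi(z^*+tw+tw')-\varphi(z^*+tw)-\varphi(z^*+tw')+\varphi(z^*)$$

is symmetric in $w$ and $w'$, and it equals

$$t\int_0^1\langle\pi(z^*+tw'+stw)-\pi(z^*+stw),w\rangle\,ds=t^2\langle Jw',w\rangle+o(t^2).$$

The same argument applied to $w\mapsto r(Jw)$ shows that $J^TK$ is symmetric. Hence $J^TD=J^TK+\lambda(J-J^2)$ is symmetric.

Suppose now that $J^TD\succeq0$ and that $x^*$ is not a strong local minimizer. Then there are $s_j\downarrow0$ and unit vectors $h_j\to h$ such that $x^*+s_jh_j\in\Gamma$ and

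$$\limsup_{j\to\infty}\frac{F(x^*+s_jh_j)-F(x^*)}{s_j^2}\le0 . \tag{10}$$

Since $|r(s_jh_j)|\le Ls_j^2/2$, the number $b=\liminf_j\langle a,h_j\rangle/s_j$ is at most $L/2$. Applying (9) to $s_jh_j$ and $s_jw$ gives

$$b\ge\lambda\big(\langle w,h\rangle-\tfrac12\|h\|^2-\tfrac12\langle Jw,w\rangle\big)\quad\text{for all }w .$$

It follows that $h\perp\ker J$, so $h=Jw$ for some $w$. For this $w$, we get $b\ge\frac\lambda2\langle Jw,w-Jw\rangle$. Together with (8) and (10), this gives $\langle Jw,Dw\rangle\le0$.

As $J^TD$ is symmetric and positive semidefinite, we conclude that $0=J^TDw=D^TJw=D^Th$. This is impossible, because $D$ is invertible and $\|h\|=1$. □

The next lemma follows from the $L^2$ case of Dorronsoro's theorem [24]. We include the standard Fourier argument.

**Lemma 6.** *Let $\Theta:\mathbb R^n\to\mathbb R^m$ be Lipschitz with compact support. For almost every $u$, there are matrices $M_j$ and numbers $b_j\ge0$, $j\ge0$, such that $\sum_jb_j^{n+2}<\infty$ and*

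$$\|\Theta(u+w)-\Theta(u)-M_jw\|\le b_j2^{-j}\qquad\text{for }\|w\|\le2^{-j}.$$

**Proof.** Let $\ell>0$ be a Lipschitz constant of $\Theta$, and put $r_j=2^{-j}$. Let $M_j(u)$ be the convolution of $\Theta'$ with the Gaussian density whose Fourier transform is $\exp(-r_j^2\|\xi\|^2)$. Then $\|M_j(u)\|\le\ell$. Set

$$\mathcal E_j(u,w)=\Theta(u+w)-\Theta(u)-M_j(u)w .$$

Its Fourier transform in $u$ is

$$\big(e^{\mathrm i\langle\xi,w\rangle}-1-\mathrm i\langle\xi,w\rangle e^{-r_j^2\|\xi\|^2}\big)\widehat\Theta(\xi).$$

For $\|w\|\le r_j$, the factor in parentheses has modulus at most $3\min\{r_j^2\|\xi\|^2,1\}$. Since $\sum_jr_j^{-2}\min\{r_j^4\|\xi\|^4,1\}\le C\|\xi\|^2$, Plancherel's theorem yields

$$\int_{\mathbb R^n}\sum_jr_j^{-n-2}\int_{\|w\|\le r_j}\|\mathcal E_j(u,w)\|^2\,dw\,du\le C\int_{\mathbb R^n}\|\Theta'(u)\|^2\,du<\infty .$$

Hence the sum is finite for almost every $u$.

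Fix such a $u$, and let $b_jr_j$ be the maximum of $\|\mathcal E_j(u,w)\|$ over $\|w\|\le r_j$. The map $\mathcal E_j(u,\cdot)$ is $2\ell$-Lipschitz and vanishes at $0$, so $b_j\le2\ell$. Its norm is at least $b_jr_j/2$ within distance $b_jr_j/(4\ell)$ of a maximizer. This region contains a ball of radius $b_jr_j/(8\ell)$ lying in $\{\|w\|\le r_j\}$. The $j$th term of the sum is therefore at least $c\,b_j^{n+2}$. □

**Lemma 7.** *There is a null set $Z$, depending only on $f$ and $\Gamma$, such that for $v\notin Z$ every proximally stationary point is regular. Moreover, for $\lambda$ and $z^*$ as in Definition 2, there are matrices $E_j$ and numbers $b_j\ge0$ such that $\sum_jb_j^{n+2}<\infty$ and, for all large $j$,*

$$\|G_\lambda(z)-E_j(z-z^*)\|\le b_j2^{-j}\qquad\text{for }\|z-z^*\|\le2^{-j}. \tag{11}$$

**Proof.** Let $y\in P(z)$ and $y'\in P(z')$. Adding the two nearest-point inequalities gives $\langle z-z',y-y'\rangle\ge0$, and so $\|y-y'\|\le\|(z+y)-(z'+y')\|$. Hence the map

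$$z+y\longmapsto(y,\nabla f(y))$$

is well defined on $U=\{z+y: z\in\mathbb R^n,\ y\in P(z)\}$. By (2), it is Lipschitz on bounded subsets of $U$.

For each positive integer $N$, extend its restriction to $\{u\in U:\|u\|\le N\}$ to a compactly supported Lipschitz map $\Theta_N=(Y_N,V_N)$ on $\mathbb R^n$. For positive integers $\lambda$, define

$$T_N(u)=u-Y_N(u),\qquad\Phi_{N,\lambda}(u)=V_N(u)+\lambda\,(u-2Y_N(u)).$$

Let $S_{N,\lambda}$ be the union of the following two sets:

- the set where $\Theta_N$ is not differentiable or the conclusion of Lemma 6 fails, which is null by Rademacher's theorem and Lemma 6;
- the set where $\Phi_{N,\lambda}$ has a singular derivative.

By the area formula [25], a Lipschitz map from $\mathbb R^n$ to itself sends both null sets and its set of points with singular derivative to null sets. Therefore

$$Z=\bigcup_{N,\lambda}\Phi_{N,\lambda}(S_{N,\lambda})$$

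is null. It does not depend on the selection $\pi$.

Let $v\notin Z$, and let $x^*$ be $(\lambda/2)$-stationary for a positive integer $\lambda$. Put $u(z)=z+\pi(z)$ and $u^*=u(z^*)$. Lemma 1 gives $\|u(z)-u^*\|\le5\|z-z^*\|$. Fix $N>\|u^*\|$ and drop the indices $N$ and $\lambda$ from the maps just defined. For $z$ near $z^*$,

$$T(u(z))=z,\qquad Y(u(z))=\pi(z),\qquad\Phi(u(z))=G_\lambda(z)+v . \tag{12}$$

In particular, $\Phi(u^*)=v$, so $u^*\notin S_{N,\lambda}$. Thus $\Theta$ is differentiable at $u^*$, and $\Phi'(u^*)$ is invertible. By (12),

$$z-z^*=T'(u^*)(u(z)-u^*)+o(\|z-z^*\|).$$

Since $z-z^*$ can have any direction, $T'(u^*)$ is onto and hence invertible. It follows that $u(\cdot)$ is differentiable at $z^*$, with derivative $T'(u^*)^{-1}$. By (12), $\pi$ and $G_\lambda$ are differentiable at $z^*$, and $G_\lambda'(z^*)=\Phi'(u^*)T'(u^*)^{-1}$ is invertible. This proves regularity.

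Finally, take $M_j$ and $b_j$ from Lemma 6 at $u^*$. Since $b_j\to0$, we have $M_j\to\Theta'(u^*)$. Let $M_j^{(T)}$ and $M_j^{(\Phi)}$ be the corresponding linear approximations of $T$ and $\Phi$. They converge to $T'(u^*)$ and $\Phi'(u^*)$.

For large $j$ and $\|z-z^*\|\le2^{-j-3}$, the vector $w=u(z)-u^*$ has norm at most $2^{-j}$. Hence

$$\|z-z^*-M_j^{(T)}w\|+\|G_\lambda(z)-M_j^{(\Phi)}w\|\le Cb_j2^{-j}.$$

With $E_{j+3}=M_j^{(\Phi)}(M_j^{(T)})^{-1}$, this gives $\|G_\lambda(z)-E_{j+3}(z-z^*)\|\le Cb_j2^{-j}$. Shifting and rescaling the sequence $b_j$ proves (11). □

**Proof of Theorem 1.** Take $Z$ from Lemma 7. Part (a) follows from Lemmas 3 and 7.

*(b)* All accumulation points are $(\bar\lambda/2)$-stationary, so Lemma 4 shows that $x^*$ is isolated among them. The accumulation points of a bounded sequence with $x^{k+1}-x^k\to0$ form a connected set. Hence $x^k\to x^*$, and $R_k\downarrow F^*:=F(x^*)$.

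For large $k$, Lemma 4, (3) and (4) give

$$F(x^{k+1})-F^*\le F(x^k)-F^*+Cp_k\le C_1\big(R_k-F(x^{k+1})\big)$$

with a constant $C_1>0$. Thus $F(x^{k+1})-F^*\le\theta(R_k-F^*)$, where $\theta=C_1/(1+C_1)<1$. Applying this to $\mathcal M+1$ consecutive indices yields

$$R_{k+\mathcal M+1}-F^*\le\theta(R_k-F^*).$$

The last displayed estimate in the proof of Lemma 3 shows that $p_k\le C(R_k-F^*)$. Since $\|x^k-x^*\|^2\le Cp_k$ by Lemma 4 and (3), convergence is R-linear.

*(c)* Use the notation of Lemma 5 with $\lambda=\bar\lambda$. Write $G=G_{\bar\lambda}$ and $\varepsilon_k=\|z^k-z^*\|$, and consider only large $k$. By (b) and the invertibility of $D$,

$$\varepsilon_k\le C\|x^k-x^*\|,\qquad c\,\varepsilon_k\le\|G(z^k)\|\le C\varepsilon_k . \tag{13}$$

In both cases of Step 5a, we therefore have $t_k\to0$ and $\varepsilon_k\le Ct_k$. By differentiability at $z^*$, the columns computed in Step 5b differ from those of $J$ and $D$ by $o(\varepsilon_k+t_k)/t_k=o(1)$. Every column is renewed once in $n$ iterations, so

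$$J_k\to J,\qquad D_k\to D .$$

Let $\mu=\min_{\|w\|=1}\langle Jw,Dw\rangle$. The choice of $w^k$ gives $\langle Jw^k,Dw^k\rangle\to\mu$. Since $\varepsilon_k=o(\sqrt{t_k})$, expansion (7) shows that

$$F(x^{k+1})\le F\big(\pi(z^k+\sqrt{t_k}\,w^k)\big)=F^*+\big(\tfrac\mu2+o(1)\big)t_k .$$

If $\mu<0$, then $F(x^k)<F^*$ for all large $k$, and hence $R_k<F^*$ for large $k$. This contradicts $R_k\downarrow F^*$. Thus $\mu\ge0$, and $x^*$ is a strong local minimizer by Lemma 5.

For large $k$, the matrices $D_k^{-1}$ exist and are bounded, and $\|D_k^{-1}G(z^k)\|\le Ct_k\le\sqrt{t_k}$. Hence $d^k=-D_k^{-1}G(z^k)$. Quadratic growth, Step 5d and Lemma 1 give

$$c\|x^{k+1}-x^*\|^2\le F(\pi(z^k+d^k))-F^*\le C\|z^k+d^k-z^*\|^2 .$$

Consequently,

$$\|x^{k+1}-x^*\|\le C\|D_k(z^k-z^*)-G(z^k)\|=o(\varepsilon_k). \tag{14}$$

Together with (13), this proves (c).

*(d)* If $\varepsilon_k=0$ for some sufficiently large $k$, then (13) and (14) show that all later iterates equal $x^*$. Assume otherwise. Then $t_k=\|G(z^k)\|$ for large $k$, and $\varepsilon_{k+1}/\varepsilon_k\to0$.

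Define the integer $j_k$ by

$$2^{-j_k-1}<\varepsilon_k+t_k\le2^{-j_k}.$$

By (13), the numbers $\varepsilon_k$, $t_k$ and $2^{-j_k}$ are within constant factors of one another. In particular, $j_k$ is eventually strictly increasing.

Take $E_j$ and $b_j$ from Lemma 7. By (11), the column of $D_k$ computed at iteration $k$ differs from the same column of $E_{j_k}$ by at most $2b_{j_k}2^{-j_k}/t_k\le Cb_{j_k}$. Comparing (11) at two consecutive scales also gives $\|E_{j+1}-E_j\|\le2b_j+b_{j+1}$. All columns of $D_k$ were computed in iterations $k-n+1,\dots,k$, so

$$\|D_k-E_{j_k}\|\le C\sigma_k,\qquad\text{where }\ \sigma_k=\sum_{j=j_{k-n+1}}^{j_k}b_j .$$

By (11), (13) and (14), there is $k_0$ such that $\varepsilon_{k+1}\le C\sigma_k\varepsilon_k$ for $k\ge k_0$. If $k_0$ is large enough, each index $j$ occurs in at most $n$ of the sums $\sigma_k$ with $k\ge k_0$. With $q=n+2$, Hölder's inequality then gives

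$$\sum_{k=k_0}^{N-1}\sigma_k\le Cj_N^{1-1/q}.$$

By the inequality of arithmetic and geometric means,

$$\varepsilon_N\le\varepsilon_{k_0}\Big(\frac{Cj_N^{1-1/q}}{N-k_0}\Big)^{N-k_0}.$$

If $j_N\le N\log_2N$ and $N$ is large, the base is at most $CN^{-1/q}\log N$, so $\varepsilon_N\le N^{-(1/q-o(1))N}$. If $j_N>N\log_2N$, then $\varepsilon_N\le2^{-j_N}\le N^{-N}$. By (14), $\|x^{N+1}-x^*\|\le\varepsilon_N$ for large $N$. Since $1/q>1/(n+3)$, this proves (d). □

The set $Z$ cannot be omitted: for $f(x)=x^4$, $\Gamma=[-1,1]$ and $v=0$, there is no strong local minimizer. Algorithm 1 need not be superlinear either: for $f(x)=x^2/2$, $\Gamma=\mathbb R$ and $A=B=\rho=\eta=1$, it halves the error at each iteration, for every $v$. The next example shows that it can also miss local minimizers, even with short steps and with $v$ and $x^0$ drawn at random.

**Example 1.** Let $\nu_1,\dots,\nu_{37}\in\mathbb R^2$ be unit vectors. The polar angle of $\nu_i$ is $240^\circ$ for $i\le12$ and $180^\circ$ for $13\le i\le34$. The angles of $\nu_{35}$, $\nu_{36}$ and $\nu_{37}$ are $120^\circ$, $60^\circ$ and $0^\circ$.

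Let $\Gamma\subset\mathbb R^3$ be the union of the closed ball of radius $\epsilon$ about $(0,0,-1)$, the origin, and the segments $\{(s\nu_i,i):|s|\le\epsilon\}$ for $1\le i\le37$. Take a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,36]$ and to $1$ on $[37,\infty)$, and put

$$f(x)=-x_3-\tfrac14\chi(x_3)\,x_1^2 .$$

Fix $\epsilon\le1/10$ so small that $\|\nabla^2f\|\le3/4$ on the slab $|x_1|<2\epsilon$. Run Algorithm 1 with $B=\frac34I$, $A=I$, $\rho=\frac14$ and $\eta=1$. Every first trial is accepted, so $x^{k+1}\in P(x^k-g(x^k))$.

Let $\|v\|<\epsilon/40$, write $v'=(v_1,v_2)$, and start anywhere in the ball. Then $x^1=0$, and each of the next 37 iterations climbs one level. More precisely, $x^{i+1}=(s_i\nu_i,i)$, where

$$s_1=\langle v',\nu_1\rangle,\qquad s_{i+1}=\langle s_i\nu_i+v',\nu_{i+1}\rangle,\qquad |s_i|\le i\|v\|<\epsilon .$$

Each change of direction contributes a factor $1/2$. Hence

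$$s_{37}=\big\langle v',\ \tfrac{12}{16}\nu_{12}+\tfrac{22}{8}\nu_{34}+\tfrac14\nu_{35}+\tfrac12\nu_{36}+\nu_{37}\big\rangle=-2v_1 .$$

On the last segment, $F$ equals a constant minus $s^2/4+v_1s$. Thus $x^{38}$ is a strict local maximizer of $F$ on $\Gamma$. It is also the unique projection of $x^{38}-g(x^{38})=(-2v_1,v_2,38+v_3)$, so the run stays there.

## 4. Application: minimization on Stiefel manifolds

In a least squares problem, the observations already supply the linear perturbation.

**Corollary 1.** *Let $\Gamma\subset\mathbb R^n$ be nonempty and closed, and let $\mathcal A:\mathbb R^n\to\mathbb R^p$ be linear and injective. For almost every $b\in\mathbb R^p$, every run of Algorithm 2 on $F(x)=\|\mathcal Ax-b\|^2$ that satisfies A2 and A3 converges Q-superlinearly to a strong local minimizer, with the bound of Theorem 1(d).*

**Proof.** Up to an additive constant, this is problem (1) with $f(x)=\|\mathcal Ax\|^2$ and $v=2\mathcal A^Tb$. The linear map $b\mapsto2\mathcal A^Tb$ is onto, so the preimage of $Z$ is null. Assumption A1 holds because $F$ is coercive. □

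Now let $\Gamma=\{X\in\mathbb R^{m\times r}:X^TX=I\}$, where $m\ge r$, with the Frobenius norm and $n=mr$. A projection onto $\Gamma$ is obtained from a thin singular value decomposition. The spectral choices in [1, Section 4.2] satisfy A2 and A3, and A1 holds by compactness. Thus Theorem 1 applies to that scheme, and Steps 5a–5d add four such decompositions per iteration. For the weighted orthogonal Procrustes problem, smoothness gives a better rate.

**Corollary 2.** *Let $A_0$ have full column rank $m$, and let $C_0$ have full row rank $r$. For almost every $B_0$, every run of Algorithm 2 satisfying A2 and A3 on the problem*

$$\text{minimize }\|A_0XC_0-B_0\|_F^2\quad\text{s.t. }X^TX=I$$

*converges to a strong local minimizer $X^*$. For large $k$,*

$$\|X^{k+1}-X^*\|_F\le C\,\|X^k-X^*\|_F\,\|X^{k-n+1}-X^*\|_F .$$

**Proof.** The map $X\mapsto A_0XC_0$ is injective, so Corollary 1 applies. Since $X^*$ is $(\bar\lambda/2)$-stationary, it is a nearest point to $W=X^*-2g(X^*)/\bar\lambda$. By the polar characterization of nearest matrices with orthonormal columns, $W=X^*S$ with $S$ symmetric and positive semidefinite. Therefore

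$$z^*=\tfrac12(X^*+W)=\tfrac12X^*(I+S)$$

has full column rank. Near $z^*$, the maps $\pi(z)=z(z^Tz)^{-1/2}$ and $G$ are smooth.

Unless the run is eventually constant, $t_k\le C\varepsilon_k$ for large $k$ and $\varepsilon_k$ is eventually decreasing. The column computed at iteration $i$ then has error $O(\varepsilon_i)$, so $\|D_k-D\|\le C\varepsilon_{k-n+1}$. Also, $\|G(z^k)-D(z^k-z^*)\|\le C\varepsilon_k^2$. The estimate follows from (13) and (14). □

## 5. Conclusions

A fixed number of additional gradients and projections per iteration strengthens the stationarity theorem of [1]. For almost every linear perturbation, bounded runs converge superlinearly to strong local minimizers, on any closed set and from any feasible starting point. The freedom of [1] in choosing the matrices, the memory and the inexact trial points is retained.

The rates are asymptotic. We do not bound the number of iterations before they take effect, and we do not claim that the exponent $1/(n+3)$ is optimal. The added step uses dense $n\times n$ matrices, and its practical performance has not been tested here.
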